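# Sharp Limits on the Benefit of Mixing Nonlinearities in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A random feature model can draw a different activation function for each neuron. Adlam, Levinson and Pennington found that such a mixture can beat the best single nonlinearity by a modest factor when the ridge is held fixed. We determine how large the advantage can be when the width is proportional to the dataset size. For normalized data with bounded Gram matrix and arbitrary labels, if a mixture has fixed-design risk $\varepsilon$, then a single nonlinearity with a tuned ridge and $L$ times the width has risk $O(\varepsilon+\varepsilon^{4/5}L^{-2/5})$. A mixture of linear and quadratic neurons shows that both exponents are sharp. At equal width, the same example separates the test errors on new inputs, so the advantage of mixing is unbounded even after tuning. For the training error of an overparameterized noisy autoencoder at a fixed ridge, the sharp exponent is $2/3$.

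## 1 Introduction

Most neural networks apply one activation function to every neuron in a layer. Random feature regression offers a solvable setting in which to ask what this convention costs. At infinite width, and on inputs of equal norm, it costs nothing, because the kernel of any mixture of activation functions is also the kernel of a single one. Any benefit must come from the finiteness of the width.

Adlam, Levinson and Pennington [1] exhibited such a benefit when the width, input dimension and dataset size grow proportionally. For a linear teacher and a fixed ridge, their mixture lowers the test error from $0.945$ to $0.783$. For a noisy autoencoder, a mixture lowers the training error slightly. In the first example, however, a linear activation with a tuned ridge reaches $0.581$. Their results thus leave open whether the benefit survives tuning, and how large it can be.

In this work, we answer both questions. With the ridge tuned, mixing can raise a small risk to the power $5/4$, and to no higher power. For the training error of the autoencoder, the corresponding power is $3/2$.

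### 1.1 Our contributions

- A lower bound on the risk of every mixture in terms of the best single nonlinearity, valid for arbitrary labels and noise levels (Thm. 1(a)).
- A matching example that obeys the data assumptions of [1] (Thm. 1(b)). It also gives an unbounded gap between the optimally tuned test errors (Thm. 3).
- The worst-case price of homogeneity in width: matching a mixture of risk $\varepsilon$ up to a constant takes $\Theta(\varepsilon^{-1/2})$ times as many neurons.
- The sharp exponent for the memorization problem of [1], when the width is at least twice the dataset size (Thm. 2).

### 1.2 Related work

The closest work is [1]. The best single activation function has since been studied in [16, 6]. Recent papers on mixtures concern signal propagation [11] and the expressivity of trained layers [17]. Assigning separate random features to each degree of a dot-product kernel goes back to [9], and [14] optimizes this allocation for kernel approximation. We know of no earlier general bound, or unbounded separation, between the tuned ridge risks of mixtures and single nonlinearities at proportional width.

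Deterministic equivalents for one nonlinearity appear in [13, 8, 10, 5]. For rows with different covariances, our self-consistent equations are those of [15, 3], and solving such equations by contraction is an idea used in [12]. We claim no novelty for these equations, but prove the version we need, which covers all square-integrable activations. The new ingredients are the comparison argument and the examples.

## 2 Preliminaries

Let $X\in\mathbb R^{n_0\times m}$ be a dataset and $C=X^\top X/n_0$. The feature matrix is $F=f(WX;B)$, where $W\in\mathbb R^{n_1\times n_0}$ has iid $\mathcal N(0,1/n_0)$ entries. Each row of $F$ uses the activation $f(\cdot\,;b)$ for an independent type $b\sim\mu_B$. We require only $\mathbb E f(Z;B)^2<\infty$ for $Z\sim\mathcal N(0,1)$. The pair $(f,\mu_B)$ is a *mixture*, and it is a *single nonlinearity* if $\mu_B$ is a point mass.

The labels are $Y=\sqrt m\,y+\epsilon$, where $y\in\mathbb R^m$ is deterministic and $\epsilon$ has iid centered entries of variance $\sigma^2$. With $\hat K=F^\top F/n_1$, ridge regression predicts $\hat Y=\hat K(\hat K+\gamma I)^{-1}Y$. The ridge $\gamma>0$ can be absorbed into the scale of $f$, so we take $\gamma=1$ unless stated otherwise. Writing $\hat G=(I+\hat K)^{-1}$, the *risk* is

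$$R_m=\tfrac1m\mathbb E\|\hat Y-\sqrt m\,y\|^2=\mathbb E\,y^\top\hat G^2y+\tfrac{\sigma^2}{m}\mathbb E\operatorname{tr}(I-\hat G)^2. \tag{1}$$

This is the excess error on new labels at the training inputs. We assume, as $m\to\infty$:

1. $C$ has unit diagonal and $\|C\|\le\Lambda$ for a constant $\Lambda$;
2. $n_1/m$ has a positive finite limit;
3. $\|y\|\le1$, and $\sigma$ is fixed.

### 2.1 Method for computing the risk

Let $f_k(b)$ be the coefficients of $f(\cdot\,;b)$ in the orthonormal Hermite basis. A row of type $b$ has mean $f_0(b)\mathbf 1$ and covariance

$$\Gamma_b=\sum_{k\ge1}f_k(b)^2C^{\circ k},$$

where $C^{\circ k}$ is the entrywise power. The Schur product theorem gives $\|C^{\circ k}\|\le\Lambda$.

Put $P=I$ if $f_0(B)=0$ almost surely, and $P=I-\mathbf 1\mathbf 1^\top/m$ otherwise. The deterministic matrices below act on the range of $P$ and are extended by zero. Let $\tau(A)=\operatorname{tr}A/n_1$.

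**Lemma 1.** *Fix a mixture, and let $\Sigma_b\succeq0$ satisfy $\mathbb E\|\Sigma_B-P\Gamma_BP\|\to0$. The equations*

$$G=(I+K)^{-1},\qquad K=\mathbb EK_B,\qquad K_b=\Sigma_b/D_b,\qquad D_b=1+\tau(\Sigma_bG) \tag{2}$$

*have a unique positive definite solution $G$. There is a matrix $H\succeq0$ satisfying*

$$H=G\big(I+\mathbb E[p_BK_B]\big)G,\qquad p_b=\tau(K_bH), \tag{3}$$

*such that $\|\mathbb E\hat G-G\|\to0$ and $\|\mathbb E\hat G^2-H\|\to0$. Moreover, $\frac1m\sum_i\operatorname{Var}\hat G_{ii}\to0$.*

Define

$$r=Gy,\qquad a_b=r^\top K_br,\qquad \beta_b=\tau(K_bG^2),\qquad q_b=\tau(K_bG)=1-1/D_b,$$

and write $a=\mathbb Ea_B$ and $\beta=\mathbb E\beta_B$. The quantities $d_1=\tau(KG)$ and $d_2=\tau(K^2G^2)$ satisfy $d_1=d_2+\beta=\mathbb Eq_B<1$. With $s=\sigma^2n_1/m$, Eq. (1) becomes

$$R_m=U+V+o(1),\qquad U=\|r\|^2+\mathbb E[p_Ba_B],\qquad V=s\big(d_2+\mathbb E[p_B\beta_B]\big). \tag{4}$$

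Eq. (3) gives

$$p_b=\beta_b+\mathbb E[M(b,B)p_B],\qquad M(b,b')=\tau(K_bGK_{b'}G)\ge0. \tag{5}$$

For a single nonlinearity, this reads $p=\beta/(1-d_2)<1$. We will also use Eq. (2) backwards: prescribed matrices $K_b\succeq0$ with $q_b<1$ solve it for $\Sigma_b=K_b/(1-q_b)$.

## 3 Result for the tuned risk

### 3.1 Main theorem

Let $R_{\rm mix}$ be the infimum of $\limsup R_m$ over mixtures of width $n_1$. For an integer $L\ge1$, let $R_{\rm single}(L)$ be the infimum of $\liminf R_m$ over single nonlinearities of width $Ln_1$. Both infima include the choice of ridge. As in [1], the activation and ridge are held fixed as $m\to\infty$.

**Theorem 1.** *(a) Under the assumptions of Sec. 2,*

$$R_{\rm single}(L)\le\max\Big\{44\,R_{\rm mix},\;11\,R_{\rm mix}^{4/5}L^{-2/5}\Big\}.$$

*In particular, $R_{\rm mix}\ge(R_{\rm single}(1)/44)^{5/4}$.*

*(b) There is an absolute constant $c>0$ with the following property. For every $L$ and every $0<\varepsilon\le cL^{-2}$, some problem with $n_1=\lfloor m/2\rfloor$ satisfies our assumptions and the data assumptions of [1], and has*

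$$R_{\rm mix}\le\varepsilon,\qquad R_{\rm single}(L)\ge c\,\varepsilon^{4/5}L^{-2/5}.$$

*The mixture uses one linear and one quadratic activation function.*

The proof is given in the Supplementary Materials (SM). The mechanism is visible in Eq. (4). Here $a_b$ measures the readout weight carried by neurons of type $b$, and $p_b$ measures the error produced per unit of that weight. A single nonlinearity pays the product $pa$. A mixture pays $\mathbb E[p_Ba_B]$, which can be much smaller if the weight sits on types with small $p_b$. To prove (a), we merge the types into one activation after amplifying each by a clipped multiple of $1/p_b$.

**Remark 1.** The constants do not depend on $\Lambda$, on the shape ratios, on $\sigma$, or on the number of types.

**Remark 2.** In the model of [1], the limiting test error is given by generalized cross-validation (GCV). Averaging the GCV error $m\|\hat GY\|^2/(\operatorname{tr}\hat G)^2$ over the noise and subtracting $\sigma^2$ gives

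$$\frac{y^\top\hat G^2y+\sigma^2\big[\frac1m\operatorname{tr}(I-\hat G)^2-(\frac1m\operatorname{tr}(I-\hat G))^2\big]}{(\frac1m\operatorname{tr}\hat G)^2}.$$

If the width is at most $m/2$, then so is the rank of $I-\hat G$, and the mean of this expression lies between $R_m/2$ and $4R_m$. Thus part (a) also holds for the excess GCV error when $Ln_1\le m/2$, with other absolute constants.

## 4 Statistical implications

### 4.1 Memorization by noisy autoencoders

We return to the autoencoder of [1], under the assumptions of that paper with $\sigma_X=\sigma_W=1$. The targets are $AX+\epsilon$, with signal and noise variances normalized by $\sigma_A^2+\sigma_\epsilon^2=1$. The activations are centered, with $\eta(b)=\mathbb Ef(Z;b)^2$ and $\zeta(b)=f_1(b)^2$. Here the ridge $\gamma$ is fixed and $\mathbb E\eta(B)=1$.

Let $S$ follow the limiting spectral law of $C$, and put $\rho=\lim m/n_1$ and $T=\sigma_A^2S+\sigma_\epsilon^2$. By Thm. 1 and Cor. 1 of [1], the limiting training error is

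$$E_{\rm train}=\mathbb E_S[TH].$$

The function $H=H(S)$ is given by the scalar form of Eqs. (2) and (3), with $\Sigma_b=(\zeta(b)S+\eta(b)-\zeta(b))/\gamma$ and $\tau=\rho\,\mathbb E_S$. Write $E^{\rm mix}_{\rm train}$ and $E^{\rm single}_{\rm train}$ for its infima over mixtures and over single nonlinearities.

**Theorem 2.** *If $\rho\le1/2$, then $E^{\rm single}_{\rm train}\le84\,(E^{\rm mix}_{\rm train})^{2/3}$. Conversely, take iid Gaussian data with $n_0/m\to\phi$, and set $\rho=1/2$, $\sigma_\epsilon=\phi$ and $\gamma=\sqrt\phi$. As $\phi\to0$, $E^{\rm mix}_{\rm train}=O(\phi^3)$ and $E^{\rm single}_{\rm train}=\Omega(\phi^2)$.*

*Proof.* Let $w=(1+(1+S)/\gamma)^{-1}$ and $x=1+1/\gamma$. Every mixture has $H\ge G^2\ge w^2$, so its error is at least $\varepsilon:=\mathbb E[Tw^2]$. Since $\mathbb ET\le1$, we have $\varepsilon\le1$ and $\mathbb E[Tw]\le\sqrt\varepsilon$. A single nonlinearity has $d_1\le\rho\le1/2$, and therefore

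$$\Sigma/2\le K\le\Sigma,\qquad p\le\mathbb E[KG^2],\qquad H\le\min\{1,\,G^2+pG\}.$$

First take $\zeta=1/2$. Then $G\le4w$, and the error is at most $16\varepsilon+16\sqrt\varepsilon\,\mathbb Ew$. Since $\mathbb Ew\le\min\{1/x,\sqrt\varepsilon/\sigma_\epsilon\}$, this suffices if $x\ge\varepsilon^{-1/6}$ or $\sigma_\epsilon^2\ge1/2$.

Otherwise take $\zeta=1$, and note that $T\ge S/2$. On $\{S<1\}$ we have $w\ge1/(2x)$, so $\mathbb E[T;S<1]\le4x^2\varepsilon$. On $\{S\ge1\}$ we have $G\le4w$. Hence

$$p\le\mathbb E[S/\gamma;S<1]+4\,\mathbb E[w;S\ge1]\le8x^3\varepsilon+8\sqrt\varepsilon\le16\sqrt\varepsilon.$$

The error is at most $4x^2\varepsilon+16\varepsilon+4p\sqrt\varepsilon\le84\varepsilon^{2/3}$.

In the Gaussian example, the Marchenko–Pastur law has mass $1-\phi$ at zero, and for small $\phi$ the rest lies in $[1/(2\phi),2/\phi]$. Use type 1, with $\eta=\zeta=1$, with probability $1/4$. Use type 2, with $\eta=1$ and $\zeta=0$, otherwise. Then $q_1\le2\phi$ and $q_2\le2/3$, so $D_b\le3$ and $G=O(\gamma/(1+S))$.

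Eq. (5) gives $p_b\le\beta_b+q_b\max\{p_1,p_2\}$, and $\beta_b=O(\gamma)$. Thus $p_2K_2=O(1)$ and $H\le O(G^2)+p_1G$. It follows that $p_1\le O(\beta_1)+q_1p_1$. Since $\beta_1=O(\gamma\phi)$, also $p_1K_1=O(1)$. The mixture's error is therefore $O(\mathbb E[TG^2])=O(\gamma^2\phi^2)=O(\phi^3)$.

A single nonlinearity has $K=c_0+c_1S$ with $0\le c_0,c_1\le1/\gamma$. If $c_0\le1$, the atom at zero contributes at least $\phi^2(1-\phi)/4$. If $c_0>1$, then $KG^2\ge1/(4K)\ge\gamma/(4(1+S))$. Hence $p\ge\beta=\Omega(\gamma)$, and the error is at least $p\,\mathbb E[TKG^2]=\Omega(\gamma^2\phi)=\Omega(\phi^2)$. ∎

### 4.2 Mixtures can generalize polynomially better after tuning

The example behind Thm. 1(b) has two classes lying in orthogonal subspaces. Fix small parameters $0<\kappa\le\omega$, and put $h=\omega^{-3}$. Let $n_0=2n$, $m/n_0\to h$ and $n_1=\lfloor m/2\rfloor$.

Draw a uniform class $\chi\in\{\pm1\}$ and an independent vector $\xi\in\{\pm1\}^n$. The coordinates of $\xi$ are independent, with $\mathbb E\xi_1=\sqrt{1-\omega^2}$ and all other means zero. The input is $\sqrt2(\xi,0)$ if $\chi=1$ and $\sqrt2(0,\xi)$ otherwise. The label is

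$$\chi(\xi_1+\kappa)+\epsilon,\qquad\epsilon\sim\mathcal N(0,\kappa^2). \tag{6}$$

The teacher is thus linear, apart from a small class-dependent offset. Let $E_{\rm test}$ be the expected squared difference between the prediction and the teacher on a new input, averaged over the features and the iid training set.

**Theorem 3.** *Take $\kappa=\omega$ sufficiently small. A mixture of a linear and a quadratic activation has $\limsup E_{\rm test}=O(\omega^5)$. Every single nonlinearity, with every ridge $\gamma>0$, has $\liminf E_{\rm test}\ge\omega^4/144$.*

A single nonlinearity has three options here, and each costs order $\omega^4$. It can miss the offset. It can be nonlinear enough to learn the offset, and then it also fits noise. Or it can balance its linear and quadratic parts as the mixture does, and then the weights that fit the linear signal also excite its nonlinear part.

## 5 Conclusions

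On normalized data at proportional width, a mixture can improve on the best single nonlinearity by an unbounded factor, even when the ridge is tuned. The improvement is limited by sharp exponents: $5/4$ for the tuned risk and $3/2$ for autoencoder memorization. In particular, large relative gains occur only when the error is already small.

Two cases remain open. For the test error on new inputs, we prove the separation, but the universal bound follows only where Remark 2 applies. The universal bound for memorization is proved only for $\rho\le1/2$.

---

# Supplementary Materials

## A Outline of the proofs

Sec. B proves Lem. 1 by the resolvent method. Sec. C converts an arbitrary mixture into a single nonlinearity and proves Thm. 1(a). Sec. D analyzes the two-class example and proves Thms. 1(b) and 3. We use the Gaussian concentration, Gaussian Poincaré and Efron–Stein inequalities in their standard forms [4].

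## B Derivation of the self-consistent equations

In this section we restore the ridge, so $\hat G=(\gamma I+\hat K)^{-1}$. Write the first row of $F$ as a column vector $\mathbf f=f_0(B)\mathbf 1+\mathbf f^0$. Let $\hat G_-$ be the resolvent with this row omitted, and put $\hat D=1+\mathbf f^\top\hat G_-\mathbf f/n_1$. Then

$$\hat G\mathbf f=\hat G_-\mathbf f/\hat D,\qquad\Delta:=\hat G_--\hat G=\frac{\hat G_-\mathbf f\mathbf f^\top\hat G_-}{n_1\hat D},\qquad\|\Delta\|\le1/\gamma. \tag{S1}$$

**Linear and quadratic forms.** We need two facts:

- (i) The variables $(v^\top\mathbf f^0)^2$ are uniformly integrable over $m$ and $\|v\|\le1$.
- (ii) $\mathbb E|\mathbf f^{0\top}A\mathbf f^0-\operatorname{tr}A\Gamma_B|=o(m)$, uniformly over symmetric $A$ with $\|A\|\le1$.

Condition on $B=b$. If $f(\cdot\,;b)$ is Lipschitz, then $\mathbf f^0$ is a Lipschitz function of a standard Gaussian vector, with a constant independent of $m$. Gaussian concentration gives (i). The Poincaré inequality bounds the variance of the quadratic form by $O(m)$, which gives (ii).

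Changing the activation by $\delta$ in Gaussian $L^2$ changes $v^\top\mathbf f^0$ by at most $\sqrt\Lambda\,\delta$ in $L^2$. It changes $\mathbf f^{0\top}A\mathbf f^0/m$ by $O(\delta)$ in $L^1$. Both facts therefore extend to every square-integrable $f(\cdot\,;b)$. Dominated convergence removes the conditioning on $B$.

**The mean of the activation.** Suppose $P\ne I$. Choose a set of types of positive probability on which $|f_0(b)|$ is bounded below and $\mathbb Ef(Z;b)^2$ is bounded above. Let $F_-$ be $F$ without its first row, and let $k$ of its rows have such types. In the identity

$$\mathbf 1^\top\hat G_-\mathbf 1=\min_z\big\{n_1\|z\|^2+\gamma^{-1}\|\mathbf 1-F_-^\top z\|^2\big\},$$

take $z_i=1/(kf_0(b_i))$ on those rows and zero elsewhere. Given the types, the expected cost is $O(m/(k+1))$. As $k$ is binomial, we obtain

$$\mathbb E\,\mathbf 1^\top\hat G_-\mathbf 1=O(1). \tag{S2}$$

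For either choice of $P$, it follows that $\mathbb E(u^\top\hat G_-\mathbf f)^2=O(1)$ uniformly over unit vectors $u$. By Eqs. (S1) and (S2), both $\mathbb E\hat G$ and $\mathbb E\hat G_-$ are within $o(1)$ of $\bar G:=P\,\mathbb E[\hat G_-]P$ in operator norm.

**An approximate fixed point.** On the range of $P$, define

$$\Psi(Q)=\Big(\gamma I+\mathbb E\frac{\Sigma_B}{1+\tau(\Sigma_BQ)}\Big)^{-1}.$$

Removing a row changes a resolvent by a rank-one matrix of norm at most $1/\gamma$. Efron–Stein thus gives $\operatorname{Var}\tau(A\hat G_-)\le\|A\|^2/(n_1\gamma^2)$. With (ii) and Eq. (S2), this shows that $\hat D-\bar D_B\to0$ in probability, where $\bar D_b=1+\tau(\Sigma_b\bar G)$.

The rows are exchangeable, so $I=\gamma\,\mathbb E\hat G+\mathbb E[\hat G_-\mathbf f\mathbf f^\top/\hat D]$. Multiply on the right by $\Psi(\bar G)$, and note that $\mathbf f^\top\Psi(\bar G)=\mathbf f^{0\top}\Psi(\bar G)$. Between unit vectors $u$ and $v$, replacing $\hat D$ by $\bar D_B$ costs at most

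$$\|u^\top\hat G_-\mathbf f\|_{L^2}\;\big\|(\hat D^{-1}-\bar D_B^{-1})\,\mathbf f^{0\top}\Psi(\bar G)v\big\|_{L^2}.$$

This tends to zero uniformly, by (i) and the bounds $\hat D,\bar D_B\ge1$. Independence of $\hat G_-$ and the first row now gives

$$\Psi(\bar G)=\bar G\big(\gamma I+\mathbb E[\Sigma_B/\bar D_B]\big)\Psi(\bar G)+o(1)=\bar G+o(1). \tag{S3}$$

**Stability.** Let $k_0$ bound $\mathbb E\|\Sigma_B\|$, and put $\alpha=k_0/(\gamma+k_0)<1$. For $\ell\ge1$ and $0\le x\le k_0$, weighted AM–GM gives $\gamma+x/\ell\ge\ell^{-\alpha}(\gamma+x)$. Hence $Q\preceq\ell Q'$ implies $\Psi(Q)\preceq\ell^\alpha\Psi(Q')$.

Thus $\Psi$ contracts the complete Thompson metric

$$\log\inf\{\ell\ge1:\ Q\preceq\ell Q',\ Q'\preceq\ell Q\}$$

by the factor $\alpha$, and it has a unique fixed point $G$. The eigenvalues of $\Psi(\bar G)$ lie in $[1/(\gamma+k_0),1/\gamma]$. By Eq. (S3), the Thompson distance from $\bar G$ to $\Psi(\bar G)$ tends to zero, and hence so does its distance to $G$. This proves $\|\mathbb E\hat G-G\|\to0$.

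**The squared resolvent.** Iterate $\Psi$ from $Q=0$ for complex $\gamma$ with $\Re\gamma>0$. By induction, the iterates are holomorphic, have nonnegative Hermitian part, and have norm at most $1/\Re\gamma$. Vitali's theorem extends $G$ holomorphically with the same bound.

Apply Vitali's theorem again to $u^\top(\mathbb E\hat G-G)v$, for arbitrary sequences of unit vectors. This gives $\|\mathbb E\hat G^2-H\|\to0$ with $H=-\partial_\gamma G$. The iterates decrease in real $\gamma$, so $H\succeq0$. Since $\partial_\gamma K_b=\tau(K_bH)K_b$, differentiating the fixed point equation gives Eq. (3).

**Diagonal entries.** Take $\gamma=1$. By Efron–Stein, it suffices to show $\sum_i\mathbb E\Delta_{ii}^2\to0$. Put

$$x_i=2f_0(B)^2(\hat G_-\mathbf 1)_i^2/n_1,\qquad x_i'=2(\hat G_-\mathbf f^0)_i^2/n_1.$$

Then $\Delta_{ii}^2\le2x_i+2x_i'\min\{1,x_i'\}$. Eq. (S2) gives $\sum_i\mathbb Ex_i=O(1/m)$. By (i), each remaining term has expectation $o(1/m)$, uniformly in $i$. This completes the proof of Lem. 1. ∎

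## C Replacing a mixture by a single nonlinearity

Fix a mixture and take $\Sigma_b=P\Gamma_bP$. We may replace $y$ by $Py$, so that $y=(I+K)r$. Put $\theta=\beta/(1-d_2)<1$. If $p_b=0$, then $K_b=0$, and we interpret $\beta_b/p_b$ as zero.

**Lemma 2.** *We have $\mathbb E[\beta_B/p_B]\le1-d_2$ and $\mathbb E[p_B\beta_B]\ge\theta\beta$.*

*Proof.* Divide Eq. (5) by $p_b$ and average over the types with $p_b>0$. For independent $B$ and $B'$, the symmetry of $M$ gives

$$1\ge\mathbb E\frac{\beta_B}{p_B}+\frac12\mathbb E\Big[M(B,B')\Big(\frac{p_{B'}}{p_B}+\frac{p_B}{p_{B'}}\Big)\Big]\ge\mathbb E\frac{\beta_B}{p_B}+d_2,$$

because $\mathbb EM(B,B')=d_2$. The second claim follows from $\beta^2\le\mathbb E[p_B\beta_B]\,\mathbb E[\beta_B/p_B]$. ∎

For bounded weights $t_b>0$, define $K'=\mathbb E[t_BK_B]$ and $G'=(I+K')^{-1}$. Define $r'$, $\beta'$, $d_1'$ and $d_2'$ from these matrices, still using $\tau=\operatorname{tr}/n_1$.

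**Lemma 3.** *We have $d_1'\le d_2+\mathbb E[t_B\beta_B]$. Moreover, if $z=\pi_*r+\mathbb E[\pi_BK_B]r$ with $\pi_*,\pi_b\in[0,1]$, then*

$$z^\top G'z\le\|r\|^2+\mathbb E[\pi_B^2a_B/t_B].$$

*Proof.* Convexity of matrix inversion gives $G'\succeq G-G(K'-K)G$. Taking traces in $d_1'=\tau(I-G')$ proves the first claim. For the second, every vector $x$ satisfies

$$2x^\top z\le\|x\|^2+\|r\|^2+\mathbb E\big[t_B\,x^\top K_Bx+\pi_B^2a_B/t_B\big].$$

Now use $z^\top G'z=\max_x\{2x^\top z-x^\top(I+K')x\}$. ∎

If $d_1'<1$, then $K'$ solves Eq. (2) at width $Ln_1$ for a single type with $\Sigma'=K'/(1-d_1'/L)$. The two parts of its risk are

$$U'=r'^\top(I+p'K')r',\qquad V'=s(d_2'+p'\beta'),\qquad\text{where } p'=\frac{\beta'}{L-d_2'}\le1.$$

**Lemma 4.** *For every $0<\lambda\le1/4$, there are weights $0<t_b\le L^2\lambda^{-4}$, independent of $y$ and $\sigma$, such that $1-d_1'\ge(1-d_1)/2$ and*

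$$U'+V'\le\frac7\lambda(U+V)+\frac{4\lambda^4}{L^2}. \tag{S4}$$

*Proof.* We will use $a=r^\top KGy\le\|r\|\le1$.

*Case 1: $\theta\ge\lambda$.* Take $t_b=\min\{L^2\lambda^{-4},\theta/p_b\}$. Lems. 2 and 3 give $d_1'\le d_2+\theta(1-d_2)=d_1$. Thus

$$V'\le sd_1'\le s(d_2+\beta)\le V/\theta.$$

Applying Lem. 3 with $z=y$,

$$U'\le y^\top G'y\le\|r\|^2+\frac{\mathbb E[p_Ba_B]}\theta+\frac{\lambda^4a}{L^2}\le\frac U\theta+\frac{\lambda^4}{L^2}.$$

*Case 2: $\theta<\lambda$.* Put $t=\lambda^{-1/2}$ and take

$$t_b=\max\{1,\min\{t,\lambda/p_b\}\}.$$

Then $K\preceq K'\preceq tK$, and monotonicity of eigenvalues gives $d_2\le d_2'\le t^2d_2$. Since $t_b\le\min\{t,1+\lambda/p_b\}$, Lems. 2 and 3 give

$$\beta'\le d_1'-d_2\le\mathbb E[t_B\beta_B]\le\min\{t\beta,\;2\lambda(1-d_2)\}.$$

In particular, $1-d_2'\ge1-d_1'\ge(1-d_2)/2$. Hence $p'\le\min\{2t\theta,4\lambda/L\}$, and

$$V'\le2t^2s(d_2+\theta\beta)\le2V/\lambda.$$

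For the other part of the risk, write

$$y=\tfrac1t(I+K')r+z,\qquad z=(1-\tfrac1t)r+\mathbb E[(1-t_B/t)K_B]r.$$

Only types with $t_b<t$ contribute to the expectation, and these satisfy $1/t_b\le p_b/\lambda$. Lem. 3 therefore gives $z^\top G'z\le U/\lambda$. Since $r'=r/t+G'z$,

$$U'\le\frac2{t^2}\|r\|^2+\frac{2p'}ta+2z^\top G'z\le2\lambda\|r\|^2+\frac{8\lambda^{3/2}}L\|r\|+\frac{2U}\lambda.$$

The middle term is at most $4\|r\|^2/\lambda+4\lambda^4/L^2$. This proves Eq. (S4). ∎

**Proof of Thm. 1(a).** It remains to realize $\Sigma'$ by one fixed activation. We have

$$\Sigma'=P\sum_{k\ge1}g_{m,k}^2C^{\circ k}P,\qquad g_{m,k}^2=\frac{\mathbb E[t_Bf_k(B)^2/D_B]}{1-d_1'/L}.$$

The quantity $1-d_1=\mathbb E[1/D_B]\ge1/\mathbb ED_B$ is bounded below uniformly in $m$. Thus $g_{m,k}^2$ is at most a constant times the summable sequence $\mathbb Ef_k(B)^2$. Along a subsequence, $(g_{m,k}^2)_k$ converges in $\ell^1$ to some $(g_k^2)_k$.

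Let $g$ have Hermite coefficients $g_k$, with $g_0=0$ if $P=I$ and $g_0=1$ otherwise. Along the subsequence, Lem. 1 applies to $g$ with the matrix $\Sigma'$. Taking the infimum over mixtures in Eq. (S4),

$$R_{\rm single}(L)\le7R_{\rm mix}/\lambda+4\lambda^4/L^2.$$

Choose $\lambda=\min\{1/4,(R_{\rm mix}L^2)^{1/5}\}$, or let $\lambda\to0$ if $R_{\rm mix}=0$. The last assertion of part (a) follows because the zero activation gives $R_{\rm mix}\le1$. ∎

## D Analysis of the two-class example

Throughout, $\omega$ is smaller than an absolute constant, $m$ is large given $\omega$ and $\kappa$, and constants in $O(\cdot)$ are absolute. Define unit vectors in $\mathbb R^m$ and a matrix by

$$u_i=\frac{\chi_i\xi_{i1}}{\sqrt m},\qquad v_i=\frac{\chi_i}{\sqrt m},\qquad e=\frac{\mathbf 1}{\sqrt m},\qquad J=vv^\top+ee^\top.$$

Eq. (6) says that $y=u+\kappa v$ and $\sigma=\kappa$. Here $\|y\|\le2$. Halving the labels restores Assumption 3 and divides all errors by four.

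### D.1 Structure of the data

**Lemma 5.** *The following hold with probability tending to one, with limits taken in probability.*

1. *$C$ has rank $n_0$, its spectral distribution converges, and its nonzero eigenvalues lie in $h[1-3\omega^{3/2},1+3\omega^{3/2}]$.*
2. *$\max_{i\ne j}|C_{ij}|\le\log m/\sqrt n$. Moreover, $\|C^{\circ2}-I-hJ\|\to0$ and $\sup_{k\ge3}\|C^{\circ k}-I\|\to0$.*
3. *$u\in\operatorname{range}C$, $\|u-v\|\le2\omega$, and $u^\top e\to0$.*
4. *The distance from $v$ to $\operatorname{range}C+\mathbb Re$ is at least $\omega/2$.*

*Proof.* The matrix $C$ has one block per class, of size $(h+o(1))n$, with entries $\xi_i^\top\xi_j/n$. Multiplying each $\xi_i$ by an independent uniform sign makes all coordinates iid uniform signs. This changes neither the spectrum of $C$ nor any $|C_{ij}|$.

For iid signs, the spectral distribution of a block converges to a Marchenko–Pastur law, and its extreme nonzero eigenvalues converge to $(\sqrt h\pm1)^2$ [2]. This proves item 1.

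Hoeffding's inequality gives the entrywise bound in item 2, and row sums then handle $k\ge3$. Thm. 2.1 of [7], applied to the function $x^2$, states that each block of $C^{\circ2}$ is $I+\mathbf 1\mathbf 1^\top/n+o(1)$ in operator norm. This completes item 2.

The vector $u$ is a linear combination of two rows of $X$. The rest of item 3 is the law of large numbers.

For item 4, work within one block. Let $z$ be the component of $\mathbf 1$ orthogonal to $(\xi_{i1})_i$. Then $\|z\|^2=(\omega^2/2+o(1))m$. The other coordinates are independent of $z$, so $z^\top Cz=(1+o(1))\|z\|^2$ by Chebyshev's inequality. By item 1, the projection of $z$ onto the range of $C$ has squared norm at most $3\|z\|^2/h$.

Each class indicator is thus at squared distance at least $m\omega^2/4$ from that range. For any real $x$, the squared distance from $v-xe$ to the range is then at least $((1-x)^2+(1+x)^2)\omega^2/4\ge\omega^2/4$. ∎

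Choose events of probability tending to one on which these statements hold with deterministic rates. Until Sec. D.4, fix any sequence of datasets from these events. It satisfies Assumption 1 and the data assumptions of [1].

### D.2 Upper bound for the mixture

Put $\delta=\kappa\omega^{3/2}$. Use two equally likely types, and prescribe

$$K_1=\frac{2C}{h\delta},\qquad K_2=2\omega^{3/2}(I+hJ).$$

Then $q_1\le2n_0/n_1=O(\omega^3)$ and $q_2\le\tau(K_2)=O(\omega^{3/2})$. Both converge, to limits $\bar q_b$, because $J$ has rank at most two and the spectral distribution of $C$ converges. By Lem. 5, we may apply Lem. 1 with $P=I$ and $\Sigma_b=K_b/(1-q_b)$ to the fixed activations

$$f(z;1)=\sqrt{\frac2{h\delta(1-\bar q_1)}}\;z,\qquad f(z;2)=\sqrt{\frac{\omega^{3/2}}{1-\bar q_2}}\;(z^2-1).$$

**The residual.** Let $C^+$ be the pseudoinverse, and set $r_0=\delta hC^+u=\delta(u+O(\omega^{3/2}))$. Since $Ju=v+O(\omega^2)$,

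$$Kr_0=u+\omega^{3/2}r_0+\omega^{-3/2}Jr_0=y+O(\delta).$$

Therefore $\|r\|\le\|GKr_0\|+O(\delta)=O(\delta)$.

**The coefficients $p_b$.** Lem. 1 gives $\|H\|\le1+o(1)$. Hence $p_2=O(\omega^{3/2})$ and $p_2\|K_2\|=O(1)$. As $K_1\preceq2K$, Eq. (3) yields $H\preceq O(1)G^2+p_1G$, and so $p_1\le O(\beta_1)+q_1p_1$.

Dropping $J$ changes $\beta_1$ by $o(1)$, and the nonzero eigenvalues of $K_1$ have order $1/\delta$. Thus $\beta_1=O(\delta)$, which gives $p_1=O(\delta)$ and $p_1\|K_1\|=O(1)$.

**The risk.** These bounds give $U=O(\|r\|^2)=O(\delta^2)$. All but at most $n_0+2$ eigenvalues of $K$ equal $\omega^{3/2}$, so $d_2=O(\omega^3)$. Also, $p_b\beta_b\le p_b^2=O(\omega^3)$. Consequently,

$$\limsup R_m=O(\kappa^2\omega^3). \tag{S5}$$

### D.3 Lower bound for every single nonlinearity

Take any square-integrable $g$ at width $Ln_1$. By Lem. 5, we may use

$$\Sigma=P\Big(g_1^2C+g_2^2hJ+\sum_{k\ge2}g_k^2I\Big)P$$

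in Lem. 1. Thus

$$K=P(c_0I+c_1C+c_2hJ)P,\qquad0\le c_2\le c_0,\quad c_1\ge0.$$

At least $0.9m$ eigenvalues of $K$ equal $c_0$. If $c_0\ge2$, then $V\ge0.4\kappa^2$.

Suppose instead that $c_0<2$. Then $\frac1m\operatorname{tr}KG^2\ge c_2/10$ and $\frac1m\operatorname{tr}K^2G^2\ge c_2^2/10$. The first bound gives $p\ge c_2/(10L)$. In particular,

$$U+V\ge\|r\|^2+\frac{c_2a}{10L}+\frac{\kappa^2c_2^2}{100}. \tag{S6}$$

If $\|r\|\ge\kappa\omega/12$ or $c_2\ge\omega$, the right side is at least $\kappa^2\omega^2/144$. Assume that neither holds.

By Lem. 5, there is a unit vector $\nu$ orthogonal to $e$ and to the range of $C$, with $\omega':=\nu^\top v\ge\omega/2$. Pairing the equation $Py=(I+K)r$ with $\nu$ gives

$$\kappa\omega'=(1+c_0)\,\nu^\top r+c_2h\omega'\,v^\top r.$$

The first term on the right has absolute value at most $\kappa\omega/4\le\kappa\omega'/2$. Hence $c_2\,v^\top r\ge\kappa\omega^3/2$. Since $y=(1+\kappa)v+(u-v)$,

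$$a=y^\top r-\|r\|^2\ge v^\top r-2\omega\|r\|-\|r\|^2\ge v^\top r-\kappa\omega^2/4.$$

It follows that $c_2a\ge\kappa\omega^3/4$. In every case,

$$\liminf R_m\ge\min\Big\{\frac{\kappa^2\omega^2}{144},\;\frac{\kappa\omega^3}{40L}\Big\}. \tag{S7}$$

**Proof of Thm. 1(b).** Take $\kappa=\omega/L$. Eqs. (S5) and (S7) give $R_{\rm mix}=O(\omega^5/L^2)$ and $R_{\rm single}(L)\ge\omega^4/(144L^2)$. Choose $\omega$ to be a small absolute multiple of $(\varepsilon L^2)^{1/5}$, and halve the labels. ∎

### D.4 Derivation of the test error

Take $L=1$ and $\kappa=\omega$. The residual at sample $i$ of the predictor trained without that sample is $(\hat GY)_i/\hat G_{ii}$. By exchangeability, the test error with $m-1$ training samples is exactly

$$E_{\rm test}=\mathbb E\sum_i\frac{(\hat Gy)_i^2+\frac{\sigma^2}m\sum_{j\ne i}\hat G_{ij}^2}{\hat G_{ii}^2}, \tag{S8}$$

where the expectation now includes the data. The bounds of Secs. D.2 and D.3 hold along every sequence of datasets from the chosen events. They therefore hold uniformly on those events, up to $o(1)$.

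**The mixture.** We have $1/\hat G_{ii}\le1+\hat K_{ii}$. Each $\hat K_{ii}$ is an average of $n_1$ iid variables with all moments finite and mean $O(\omega^{1/2})$, which is at most one. Summing fourth moments shows that $\max_i|\hat K_{ii}-\mathbb E\hat K_{ii}|\to0$ in $L^4$.

The numerators in Eq. (S8) sum to at most $y^\top\hat G^2y+\frac{\sigma^2}m\operatorname{tr}(I-\hat G)^2$, which is bounded by $5$ for every dataset. Hence $E_{\rm test}\le4\,\mathbb ER_m+o(1)=O(\omega^5)$.

**A single nonlinearity.** Use $\hat G_{ii}\le1$ in Eq. (S8). The last assertion of Lem. 1 gives

$$\frac1m\mathbb E\sum_{i\ne j}\hat G_{ij}^2=\frac1m\Big(\operatorname{tr}H-\sum_iG_{ii}^2\Big)+o(1)\ge\frac pm\operatorname{tr}KG^2-o(1).$$

The case $c_0\ge2$ cannot occur at this width, because it would give $d_1\ge2\cdot0.9\cdot\frac23>1$. Thus $p\ge c_2/10$ and $\frac1m\operatorname{tr}KG^2\ge c_2/10$. Given the data, the expectation in Eq. (S8) is therefore at least the right side of Eq. (S6), up to $o(1)$. Sec. D.3 bounds that expression below by $\omega^4/144$. This proves Thm. 3. ∎
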